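\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newtheorem{definiti}{Definition}

\newenvironment{dem}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Lipschitz metric projections in Banach spaces of dimension at least
three: characterization and exact constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work is motivated by the question of whether the Lipschitz behavior of
the Euclidean projection survives when nearest points are taken in another
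norm. We answer it for real Banach spaces of dimension at least three. The
metric projection on every nonempty closed convex set is single-valued and
Lipschitz if and only if the norm is strictly convex and the plane sections of
the unit ball have a bounded ratio of diameter to width. In finite dimensions
this means that the norm is strictly convex, of class $C^{1}$ and
$W_{\mathrm{loc}}^{2,1}$ away from the origin, and that the principal
curvatures of the unit sphere have an essentially bounded ratio. Under these
conditions one Lipschitz constant serves for all sets. We give an exact formula
for the best one, and show that it is the same for the space and for its dual.
For every strictly convex space of dimension at least three, we also determine
the uniform modulus of continuity of metric projections up to absolute factors.
The results are applied to projections on polyhedra with perturbed right-hand
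side.
\end{abstract}

\section{Introduction}

Our starting point is the projection of a point $z\in \R^{n}$ on the moving
polyhedron
\begin{equation}
\F(b):=\{x\in \R^{n}:Ax\leq b\},\quad b\in \R^{m},  \label{eq_F}
\end{equation}
where the matrix $A$ is fixed. For the Euclidean projection, Yen \cite{Yen95}
proved Lipschitz dependence on $(z,b)$. C\'{a}novas, Fukushima and Parra
\cite{CFP25} have computed the corresponding Lipschitz modulus, as a case of
their formula for convex quadratic programs. In \cite{CFP25} displacements may
be measured in any norm, but the nearest point is always the Euclidean one.
Here we ask what happens when the arbitrary norm also selects the nearest
point.

Let $X$ be a real Banach space. For a nonempty closed convex set $C\subset X$
consider the \emph{metric projection}
\begin{equation*}
\Pj_{C}(z):=\arg \min \{\Vert z-x\Vert :x\in C\},
\end{equation*}
and let $\Lambda (X)\in [1,+\infty ]$ be the infimum of all $\kappa $ such that
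\begin{equation}
\Vert x-y\Vert \leq \kappa \Vert z-w\Vert \quad \text{for all }C,\ z,\ w,\
x\in \Pj_{C}(z),\ y\in \Pj_{C}(w).  \label{eq_Lambda}
\end{equation}
Our aim is to identify the spaces in which every $\Pj_{C}$ is single-valued and
Lipschitz, and to compute $\Lambda (X)$ from the norm alone.

Several partial answers are classical. For $\dim X\geq 3$, Phelps \cite{Ph57}
showed that $\Lambda (X)=1$ characterizes Hilbert spaces. By \cite{Li64, LT71},
a space in which all metric projections are Lipschitz is isomorphic to a
Hilbert space, a conclusion which is empty in finite dimensions. Sufficient
conditions involving second derivatives or curvature go back to Holmes and
Kripke \cite{HK68} and Abatzoglou \cite{Ab79}. Uniform continuity was studied
by Berdyshev \cite{Be74}. The standard quantitative result is due to
Bj\"{o}rnest\aa l \cite{Bj79} (see also \cite[Chapter 2]{BL00}). Up to
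constants, it bounds the modulus of continuity by
$\delta _{X}^{-1}\circ \rho _{X}$, where $\delta _{X}$ and $\rho _{X}$ are the
moduli of convexity and smoothness. This is a Lipschitz estimate when both
moduli are quadratic, but that condition is not necessary (Example
\ref{Exa_umbilic}). Polyhedra can behave better than general convex sets: in
$\ell _{p}^{n}$, $1<p<\infty $, the projection on each polyhedron is Lipschitz,
by Finzel and Li \cite{FL98}. We are not aware of an earlier characterization
of the norms for which all projections on convex sets are Lipschitz.

Assume $\dim X\geq 3$. Our main result, Theorem \ref{Th_main}, says that every
$\Pj_{C}$ is single-valued and Lipschitz exactly when $X$ is strictly convex
and the plane sections of its unit ball cannot be arbitrarily elongated. In
finite dimensions, and within a regularity class which is itself shown to be
necessary, this amounts to
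\begin{equation*}
k_{\max }(x)\leq K\,k_{\min }(x)\quad \text{at almost every point of the unit
sphere,}
\end{equation*}
where $k_{\max }$ and $k_{\min }$ are the extreme principal curvatures. Thus
the curvatures may vanish or blow up, as long as they do so together. Under
these conditions the space is smooth, and
\begin{equation}
\Lambda (X)=\limsup_{\substack{ \Vert x\Vert =\Vert y\Vert =1 \\ 0<\Vert
x-y\Vert \rightarrow 0}}\frac{\Vert x-y\Vert \,\Vert Jx-Jy\Vert _{\ast }}
{\langle Jx-Jy,x-y\rangle }=\Lambda (X^{\ast }),  \label{eq_intro}
\end{equation}
where $J$ is the derivative of the norm. Both the automatic smoothness and the
invariance under duality fail in dimension two. Beyond the Lipschitz case,
Theorem \ref{Th_modulus} gives matching upper and lower bounds for the modulus
of continuity in every strictly convex space of dimension at least three.

Boundedness of the quotient in (\ref{eq_intro}) is a form of $\delta
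$-monotonicity, whose connection with quasiconformal mappings was developed by
Kovalev and Maldonado \cite{KM05} and Kovalev \cite{Ko07}. The mollification
argument of Section 4 is borrowed from that theory. The second equality in
(\ref{eq_intro}) has a precedent in the work of Franchetti \cite{Fr80} on a
different constant, the supremum of $\Vert \Pj_{Z}(z)\Vert /\Vert z\Vert $ over
subspaces $Z$, which never exceeds $2$.

The paper is organized as follows. Section 2 collects notation and two lemmas.
Section 3 relates the modulus of continuity to plane sections. Section 4
derives regularity of the norm from the finiteness of $\Lambda (X)$, and
Section 5 computes this constant in finite dimensions. Section 6 proves a
uniform boundedness principle and the main theorem. Section 7 returns to the
polyhedra (\ref{eq_F}), and Section 8 contains the conclusions.

\section{Preliminaries and first results}

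\textbf{Assumption:} Unless otherwise stated, $X$ is a real Banach space with
$3\leq \dim X\leq \infty $.

\medskip

We write $\B$ and $\Sp$ for the closed unit ball and the unit sphere of $X$,
and $\Vert \cdot \Vert _{\ast }$ for the dual norm. When $X$ is $\R^{n}$ with
some norm, functionals are identified with column vectors, the prime stands for
transposition, and $|\cdot |$ is the Euclidean norm. Singletons are identified
with their elements.

\subsection{Reduction to lines}

A nonzero $f\in X^{\ast }$ is said to \emph{norm} $u\in X$ if $\langle
f,u\rangle =\Vert f\Vert _{\ast }\Vert u\Vert $. For $x\in C$ we have the usual
optimality condition
\begin{equation}
f\text{ norms }z-x\ \text{ and }\ \langle f,x\rangle =\max_{y\in C}\langle
f,y\rangle \quad \Longrightarrow \quad x\in \Pj_{C}(z).  \label{eq_opt}
\end{equation}
Conversely, if $Z$ is a proper closed subspace and $x\in \Pj_{Z}(z)$, then some
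$f\in Z^{\perp }$ norms $z-x$, by the Hahn--Banach theorem. If $\Pj_{Z}$ is
single-valued, then
\begin{equation*}
\Pj_{Z}(\alpha z+a)=\alpha \Pj_{Z}(z)+a\quad (\alpha \in \R,\ a\in Z),\qquad
\Vert \Pj_{Z}(z)\Vert \leq 2\Vert z\Vert .
\end{equation*}
In a strictly convex space, projections on finite-dimensional closed convex
sets are single-valued and continuous. Taking $z=w=0$ in (\ref{eq_Lambda}), we
see that $\Lambda (X)<+\infty $ forces strict convexity.

We shall use the following form of the mean value theorem. If $\gamma
:[0,1]\rightarrow X$ is continuous and
\begin{equation}
\limsup_{t\rightarrow s}\frac{\Vert \gamma (t)-\gamma (s)\Vert }{|t-s|}\leq
L\quad \text{for all but countably many }s,  \label{eq_mvt}
\end{equation}
then $\Vert \gamma (1)-\gamma (0)\Vert \leq L$. The next reduction is standard.

\begin{lem}
\label{Lem_lines}Let $X$ be strictly convex, let $x\in \Pj_{C}(z)$ and $y\in
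\Pj_{C}(w)$ be distinct, and let $\ell $ be the line through them. Then $\Vert
x-y\Vert \leq \Vert \Pj_{\ell }(z)-\Pj_{\ell }(w)\Vert $. Consequently,
$\Lambda (X)$ is the supremum of the Lipschitz constants of the projections on
one-dimensional subspaces, and
\begin{equation}
\Lambda (X)=\sup \{\Lambda (Y):Y\text{ subspace of }X,\ \dim Y=3\}.
\label{eq_three}
\end{equation}
\end{lem}

\begin{dem}
The convex function $s\mapsto \Vert z-x-s(y-x)\Vert $ has a unique minimizer on
$\R$, and its minimum on $[0,1]$ is attained at $0$. Hence that minimizer is at
most $0$. Likewise, the minimizer associated with $w$ is at least $1$. This
proves the inequality. After a translation $\ell $ is a subspace, and then
$\ell $, $z$ and $w$ lie in a three-dimensional subspace.
\end{dem}

\subsection{Duality mapping and curvature}

If $X$ is smooth and $x\neq 0$, let $Jx$ be the unique functional of norm one
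which norms $x$. If $X$ is also strictly convex, we define
\begin{equation}
\Delta (X):=\lim_{r\downarrow 0}\ \sup \left\{ \frac{\Vert x-y\Vert \,\Vert
Jx-Jy\Vert _{\ast }}{\langle Jx-Jy,x-y\rangle }:x,y\in \Sp,\ 0<\Vert x-y\Vert
\leq r\right\} .  \label{eq_Delta}
\end{equation}

For a smooth norm on $\R^{n}$, the mapping $J$ is its gradient and is
continuous on $\R^{n}\setminus \{0\}$. By Alexandrov's theorem (see
\cite[Chapter 13]{RW98}), $J$ is differentiable almost everywhere, with a
symmetric positive semidefinite derivative $H(x)$. Homogeneity gives $H(x)x=0$.
Put $T_{x}:=\ker Jx$. The \emph{principal curvatures} of $\Sp$ at $x$ are the
eigenvalues of the quadratic form $H(x)/|Jx|$ restricted to $T_{x}$. The
smallest and the largest are denoted by $k_{\min }(x)$ and $k_{\max }(x)$.

\begin{definiti}
A norm on $\R^{n}$ is called \emph{regular} if it is strictly convex and, on
$\R^{n}\setminus \{0\}$, it is of class $C^{1}$ and belongs to the Sobolev
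space $W_{\mathrm{loc}}^{2,1}$. For such a norm we put, with $\frac{0}{0}:=0$,
\begin{equation}
\Theta (X):=\esssup_{x\in \Sp}\ \sup_{a\in T_{x}}\frac{\Vert a\Vert \,\Vert
H(x)a\Vert _{\ast }}{a^{\prime }H(x)a}.  \label{eq_Theta}
\end{equation}
\end{definiti}

For a regular norm, $H$ is also the weak derivative of $J$. Every strictly
convex norm of class $C^{2}$ away from the origin is regular. The following
lemma turns bounds on quotients like (\ref{eq_Theta}) into bounds on ratios of
eigenvalues.

\begin{lem}
\label{Lem_pinch}Let $G$ be a symmetric positive semidefinite bilinear form on
a normed space $T$, and suppose that $\Vert a\Vert \,G(a,v)\leq \kappa \Vert
v\Vert \,G(a,a)$ for all $a,v\in T$. Then
\begin{equation*}
\frac{G(v,v)}{\Vert v\Vert ^{2}}\leq (2\kappa +1)^{2}\,\frac{G(u,u)}{\Vert
u\Vert ^{2}}\quad \text{for all nonzero }u,v\in T.
\end{equation*}
\end{lem}

\begin{dem}
We may assume $G(v,v)=1$ and $G(u,v)\geq 0$. If $G(u,u)=0$, then $G(u,v)=0$,
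and the choice $a=tu+v$ gives $\Vert tu+v\Vert \leq \kappa \Vert v\Vert $ for
all $t$, which is impossible. So we may assume $G(u,u)=1$. For $a=u+v$ we have
$G(a,a)=2G(a,v)>0$. Hence $\Vert u+v\Vert \leq 2\kappa \Vert v\Vert $, and
$\Vert u\Vert \leq (2\kappa +1)\Vert v\Vert $.
\end{dem}

\section{Plane sections and the modulus of continuity}

The \emph{uniform modulus of continuity} of metric projections is
\begin{equation*}
\omega (t):=\sup \left\{ \Vert x-y\Vert \ \left\vert
\begin{array}{l}
x\in \Pj_{C}(z),\ y\in \Pj_{C}(w),\ \Vert z-w\Vert \leq t, \\
d(z,C)\leq 1,\ d(w,C)\leq 1
\end{array}
\right. \right\} ,
\end{equation*}
where $C$ runs over all nonempty closed convex sets.

A \emph{plane section} is a set $\Sigma =\B\cap \Pi $, where $\Pi $ is a
two-dimensional affine subspace meeting $\mathrm{int}\,\B$. Its \emph{width} is
the least distance between two parallel lines of $\Pi $ which enclose $\Sigma
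$. Equivalently, it is the minimum of $\max_{x,y\in \Sigma }\langle
e,x-y\rangle $ over the functionals $e$ of norm one on $\Pi -\Pi $. Widths and
diameters are measured in the norm of $X$, so that $0<\mathrm{width}\,\Sigma
\leq \mathrm{diam}\,\Sigma \leq 2$. Define
\begin{equation*}
\sigma (t):=\sup \{\mathrm{diam}\,\Sigma :\mathrm{width}\,\Sigma \leq
t\},\qquad E(X):=\sup_{\Sigma }\frac{\mathrm{diam}\,\Sigma }
{\mathrm{width}\,\Sigma }.
\end{equation*}

\begin{theo}
\label{Th_modulus}Let $X$ be strictly convex, with $\dim X\geq 3$. Then
\begin{equation*}
\tfrac{1}{6}\,\sigma (t)\leq \omega (t)\leq 11\,\sigma (t)\quad \text{for all }
0<t\leq 2.
\end{equation*}
In particular, $\frac{1}{6}E(X)\leq \Lambda (X)\leq 11E(X)$.
\end{theo}

\begin{dem}
Taking $z,w\in C$ shows that $\omega (t)\geq t$. We also have $\sigma (t)\geq
t$. Indeed, in a three-dimensional subspace consider the sections cut by the
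planes $\langle f,\cdot \rangle =s$, $0\leq s<1$, with $f$ of norm one on that
subspace. Their width is continuous in $s$, equals $2$ at $s=0$, and tends to
$0$ as $s\rightarrow 1$ by strict convexity. So one of them has width $t$.

\emph{Lower bound.} Let $\Sigma =\B\cap \Pi $ have width at most $t$. We work
in the plane $\Pi -\Pi $, where $\Omega :=\Sigma -\Sigma $ is a symmetric
convex body. Choose a functional $e$ of norm one with $e\leq t$ on $\Omega $,
a unit vector $v$ with $\langle e,v\rangle =1$, and $p\in \Omega $ with $\Vert
p\Vert =\mathrm{diam}\,\Sigma $ and $\langle e,p\rangle \geq 0$. Since $p/2$ is
interior to $\Omega $, there is $s\in (0,t]$ such that $u:=p/2+sv$ is a
boundary point of $\Omega $. Let $\lambda $ be a functional with $\lambda \leq
1$ on $\Omega $ and $\langle \lambda ,u\rangle =1$. From $\langle \lambda
,p/2\rangle \leq 1/2$ we obtain $\theta :=1/\langle \lambda ,v\rangle \in
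(0,2s]$. Put $\ell :=\ker \lambda $ and $a:=u-\theta v\in \ell $.

Write $u=x-y$ with $x,y\in \Sigma $. As $\lambda $ attains its maximum over
$\Omega $ at $u$, the lines $x+\ell $ and $y+\ell $ support $\Sigma $ in $\Pi
$, and so they miss $\mathrm{int}\,\B$. Hence $x$ and $y+a$ are at distance $1$
from $\ell $, with projections $0$ and $a$. Moreover $\Vert x-(y+a)\Vert
=\theta \leq 2t$. Passing through the midpoint of $x$ and $y+a$, we get $\Vert
a\Vert \leq 2\omega (t)$. Therefore
\begin{equation*}
\tfrac{1}{2}\,\mathrm{diam}\,\Sigma =\Vert a+(\theta -s)v\Vert \leq 2\omega
(t)+t\leq 3\omega (t).
\end{equation*}

\emph{Upper bound.} By Lemma \ref{Lem_lines} it is enough to consider a
one-dimensional subspace $C=\ell $. Put $R(z):=z-\Pj_{\ell }(z)$ and $\pi
(z):=d(z,\ell )=\Vert R(z)\Vert $. We claim that
\begin{equation}
\pi (p)=\pi (q)=1,\ \pi (p-q)\leq t\quad \Longrightarrow \quad \Vert
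R(p)-R(q)\Vert \leq \sigma (t).  \label{eq_step}
\end{equation}
If $\pi (p-q)=0$, then $R(p)=R(q)$. Otherwise, let $\Pi $ be the plane through
the lines $p+\ell $ and $q+\ell $. The convex set $\Pi \cap \mathrm{int}\,\B$
misses both lines and, by strict convexity, contains the midpoint of $R(p)$ and
$R(q)$. Hence $\B\cap \Pi $ is a plane section lying between the two lines. It
has width at most $t$ and contains $R(p)$ and $R(q)$, which proves
(\ref{eq_step}).

Now let $\Vert z-w\Vert \leq t$ and, without loss of generality, $\pi (w)\leq
r:=\pi (z)\leq 1$. If $r\leq 2t$, then $\Vert R(z)-R(w)\Vert \leq 4t$. Assume
$r>2t$, so that $\pi (w)\geq r-t>0$. The seminorm $\pi $ satisfies
\begin{equation}
\pi \left( \frac{x}{\pi (x)}-\frac{y}{\pi (y)}\right) \leq \frac{2\pi (x-y)}
{\pi (x)}\quad \text{whenever }\pi (x),\pi (y)>0.  \label{eq_normalize}
\end{equation}
Thus $p:=z/r$ and $q:=w/\pi (w)$ verify $\pi (p-q)\leq 2t/r<1$, and $\pi \geq
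1/2$ on the segment $[p,q]$. Divide this segment into $\lceil 8/r\rceil \leq
9/r$ equal parts, and normalize the division points with respect to $\pi $. By
(\ref{eq_normalize}), consecutive normalized points satisfy the hypothesis of
(\ref{eq_step}). It follows that
\begin{equation*}
\Vert R(z)-R(w)\Vert \leq r\Vert R(p)-R(q)\Vert +r-\pi (w)\leq 9\sigma (t)+t.
\end{equation*}
In both cases $\Vert \Pj_{\ell }(z)-\Pj_{\ell }(w)\Vert \leq t+\Vert
R(z)-R(w)\Vert \leq 11\sigma (t)$.

Finally, (\ref{eq_Lambda}) is invariant under dilations of $(C,z,w)$. Hence
$\Lambda (X)$ is the supremum of $\omega (t)/t$ over $(0,2]$, while $E(X)$ is
that of $\sigma (t)/t$.
\end{dem}

\section{Regularity of norms with Lipschitz projections}

No differentiability is assumed in (\ref{eq_Lambda}). The next result shows
that it comes as a consequence.

\begin{prop}
\label{Prop_regular}Let $X=(\R^{n},\Vert \cdot \Vert )$, with $n\geq 3$ and
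$\Lambda (X)\leq L<+\infty $. Then the norm is regular. If $n=3$, there exist
$M,\alpha >0$, depending only on $L$, such that
\begin{equation}
\Vert Jx-Jy\Vert _{\ast }\leq M\Vert x-y\Vert ^{\alpha }\quad \text{for all }
x,y\in \Sp.  \label{eq_Holder}
\end{equation}
\end{prop}

\begin{dem}
Strict convexity is already known. By John's theorem we may assume
$|x|/\sqrt{n}\leq \Vert x\Vert \leq |x|$ for all $x$. Fix $\overline{x}\in \Sp$
and rotate the coordinates so that $\overline{x}$ lies on the negative part of
the last axis. Put $d:=n-1\geq 2$ and
\begin{equation*}
\psi (\xi ):=\inf \{s:(\xi ,s)\in \B\},\quad \xi \in \R^{d}.
\end{equation*}
This function is convex, $\psi (0)\leq -1$, and $-\sqrt{n}\leq \psi (\xi )\leq
0$ for $|\xi |\leq 1$. Hence its subgradients on $U:=\{|\xi |<1/2\}$ have
Euclidean norm at most $2\sqrt{n}$.

First we show that, with $\gamma :=4nL$,
\begin{equation}
|\eta -\xi |\,|q-p|\leq \gamma \,(q-p)^{\prime }(\eta -\xi )  \label{eq_dmon}
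\end{equation}
for all $\xi ,\eta \in U$, $p\in \partial \psi (\xi )$ and $q\in \partial \psi
(\eta )$. Assume $p\neq q$ and write $\eta -\xi =u_{1}+u_{2}$, with $u_{1}$
parallel and $u_{2}$ orthogonal to $q-p$. Let $x:=(\xi ,\psi (\xi ))$,
$y:=(\eta ,\psi (\eta ))$ and
\begin{equation*}
a:=(u_{2},p^{\prime }u_{2})=(u_{2},q^{\prime }u_{2}).
\end{equation*}
The sets $x+\R a$ and $y+\R a$ lie in supporting hyperplanes of $\B$. So the
projections of $x$ and $y-a$ on $\R a$ are $0$ and $-a$, which gives $\Vert
a\Vert \leq L\Vert y-a-x\Vert $. Now
\begin{equation*}
y-a-x=\left( u_{1},\ \psi (\eta )-\psi (\xi )-p^{\prime }u_{2}\right) ,
\end{equation*}
and by convexity the last coordinate lies between $p^{\prime }u_{1}$ and
$q^{\prime }u_{1}$. Therefore $|u_{2}|\leq L\sqrt{n(1+4n)}\,|u_{1}|$, and
$|\eta -\xi |\leq \gamma |u_{1}|$. Since $\partial \psi $ is monotone,
$(q-p)^{\prime }(\eta -\xi )=|q-p|\,|u_{1}|$, and (\ref{eq_dmon}) follows.

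Let $\psi _{\varepsilon }$ be the convolution of $\psi $ with a nonnegative
mollifier, considered on $U_{\varepsilon }:=\{|\xi |<1/2-\varepsilon \}$. For
fixed $\eta -\xi $, the vectors $q-p$ satisfying (\ref{eq_dmon}) form a closed
convex cone. Hence $\psi _{\varepsilon }$ inherits (\ref{eq_dmon}), and its
Hessian $G$ satisfies $|u|\,|Gu|\leq \gamma \,u^{\prime }Gu$ for all $u$. By
Lemma \ref{Lem_pinch}, the largest eigenvalue $|G|$ of $G$ is at most
$K:=(2\gamma +1)^{2}$ times the smallest one. Thus
\begin{equation}
|G|^{d}\leq K^{d-1}\det G.  \label{eq_qc}
\end{equation}
The gradient of a smooth convex function is injective on the set where the
Hessian is nonsingular. So $\int_{U_{\varepsilon }}\det G$ is at most the
volume of the ball of radius $2\sqrt{n}$ in $\R^{d}$. The Hessians are then
bounded in $L^{d}$ and, since $d>1$, weak compactness yields $\psi \in
W_{\mathrm{loc}}^{2,d}(U)$.

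Given $\xi \in U$, the functions $\psi ^{r}(\zeta ):=(\psi (\xi +r\zeta )-\psi
(\xi ))/r$ converge locally uniformly to the directional derivative of $\psi $
at $\xi $ as $r\downarrow 0$. Moreover,
\begin{equation*}
\int_{|\zeta |<1}|\nabla ^{2}\psi ^{r}|^{d}=\int_{|\eta -\xi |<r}|\nabla
^{2}\psi |^{d}\rightarrow 0.
\end{equation*}
Hence the directional derivative is linear. So $\psi $ is differentiable on $U$
and, being convex, it is of class $C^{1}$. As $\overline{x}$ is arbitrary, the
norm is smooth. For $\xi \in U$ and $\rho >0$,
\begin{equation}
J\left( \rho \xi ,\rho \psi (\xi )\right) =\frac{(\nabla \psi (\xi ),-1)}{\xi
^{\prime }\nabla \psi (\xi )-\psi (\xi )},  \label{eq_J}
\end{equation}
and the denominator is at least $-\psi (0)\geq 1$. The same bound shows that
$(\rho ,\xi )\mapsto (\rho \xi ,\rho \psi (\xi ))$ is a local $C^{1}$
diffeomorphism. Hence $J\in W_{\mathrm{loc}}^{1,d}$, and the norm is regular.

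For $n=3$ we apply Morrey's estimate \cite[Theorem 12.3]{GT83}: a bounded
$C^{1}$ mapping of a plane disc into the plane, whose derivative satisfies
(\ref{eq_qc}), is H\"{o}lder continuous on any smaller concentric disc, with
exponent and constant depending only on $K$, the bound and the radii. We use it
for $\nabla \psi _{\varepsilon }$ and let $\varepsilon \downarrow 0$. By
(\ref{eq_J}), we obtain (\ref{eq_Holder}) for $x=\overline{x}$ and
$|y-\overline{x}|\leq 1/4$. The remaining $y$ are covered by enlarging $M$,
because $\Vert Jx-Jy\Vert _{\ast }\leq 2$.
\end{dem}

\section{The exact constant in finite dimensions}

In this section $X=(\R^{n},\Vert \cdot \Vert )$ with $n\geq 3$. We prove the
cycle of inequalities $\Lambda \leq \Delta \leq \Theta \leq \Lambda $. The
first one needs no second derivatives, which will allow us to apply it to the
dual norm.

\begin{prop}
\label{Prop_upper}If $X$ is smooth and strictly convex, then $\Lambda (X)\leq
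\Delta (X)$.
\end{prop}

\begin{dem}
Let $\kappa >\Delta (X)$ and choose $\tau \in (0,1)$ with $(1-\tau )\kappa
>\Delta (X)$. Fix a unit vector $a$, and put $\ell :=\R a$ and $\phi
(x):=\langle Jx,a\rangle $. For $x\neq 0$, we have $\phi (x)=0$ if and only if
$\Pj_{\ell }(x)=0$. Take $\overline{x}\neq 0$ with $\phi (\overline{x})=0$, and
write $\widehat{x}:=x/\Vert x\Vert $. Choose an open ball $W$ around
$\overline{x}$, with $0\notin W$, so small that $|\phi |\leq \tau $ on $W$ and
\begin{equation}
\Vert \widehat{y}-\widehat{x}\Vert \,\Vert Jy-Jx\Vert _{\ast }\leq (1-\tau
)\kappa \,\langle Jy-Jx,\widehat{y}-\widehat{x}\rangle \quad \text{for }x,y\in
W.  \label{eq_W}
\end{equation}

Let $x$ and $y=x+sa$ belong to $W$, with $s>0$. Put $e:=Jy-Jx$ and $\mu :=\min
\{\Vert x\Vert ,\Vert y\Vert \}$. Then
\begin{align*}
s\langle e,a\rangle & =\Vert y\Vert \left( 1-\langle Jx,\widehat{y}\rangle
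\right) +\Vert x\Vert \left( 1-\langle Jy,\widehat{x}\rangle \right) \geq \mu
\,\langle e,\widehat{y}-\widehat{x}\rangle , \\
\mu \Vert \widehat{y}-\widehat{x}\Vert & \geq \Vert y-x\Vert -\bigl\vert \Vert
y\Vert -\Vert x\Vert \bigr\vert \geq (1-\tau )s.
\end{align*}
Together with (\ref{eq_W}), these give $\Vert e\Vert _{\ast }\leq \kappa
\langle e,a\rangle $. Hence, for any $h\in \R^{n}$, both vectors $v=\kappa
\Vert h\Vert a\pm h$ satisfy $\langle e,v\rangle \geq 0$. This means that the
function $x\mapsto \Vert x+sa\Vert -\Vert x\Vert $ is nondecreasing in the
direction $v$ on $W\cap (W-sa)$. Dividing by $s$ and letting $s\downarrow 0$,
we find that $\phi $ is nondecreasing in the direction $v$ on $W$. For small
$h$ it follows that
\begin{equation*}
\phi (\overline{x}+h-\kappa \Vert h\Vert a)\leq 0\leq \phi (\overline{x}
+h+\kappa \Vert h\Vert a).
\end{equation*}
So $\phi $ vanishes between these two points, and $\Vert \Pj_{\ell
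}(\overline{x}+h)\Vert \leq \kappa \Vert h\Vert $.

By translation along $\ell $, each $z\notin \ell $ satisfies $\Vert \Pj_{\ell
}(z+h)-\Pj_{\ell }(z)\Vert \leq \kappa \Vert h\Vert $ for small $h$. By
(\ref{eq_mvt}), $\Pj_{\ell }$ is $\kappa $-Lipschitz on each segment not
contained in $\ell $, and hence everywhere by continuity. Lemma
\ref{Lem_lines} finishes the proof.
\end{dem}

\begin{prop}
\label{Prop_formula}If the norm is regular, then $\Lambda (X)=\Delta
(X)=\Theta (X)$. If this value is finite, and $\tau \in (0,1)$ and $r\in
(0,1/4)$ are such that $\Vert Jp-Jq\Vert _{\ast }\leq \tau $ for all $p,q\in
\Sp$ with $\Vert p-q\Vert \leq 8r$, then
\begin{equation}
(1-\tau )\Vert x-y\Vert \,\Vert Jx-Jy\Vert _{\ast }\leq \Theta (X)\,\langle
Jx-Jy,x-y\rangle  \label{eq_uniform}
\end{equation}
for all $x,y\in \Sp$ with $\Vert x-y\Vert \leq r$.
\end{prop}

\begin{dem}
First we prove $\Theta (X)\leq \Lambda (X)$, assuming the latter finite. Let
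$x\in \Sp$ be a point where $H(x)$ exists, let $a\in T_{x}$ and $h\in X$ be
unit vectors, and put $\ell :=\R a$. Since $\Pj_{\ell }(x)=0$, we have
$\Pj_{\ell }(x+\varepsilon h)=t_{\varepsilon }a$ with $|t_{\varepsilon }|\leq
\Lambda (X)\varepsilon $. As $\varepsilon \downarrow 0$,
\begin{equation*}
0=\langle J(x+\varepsilon h-t_{\varepsilon }a),a\rangle =\varepsilon
\,a^{\prime }H(x)h-t_{\varepsilon }\,a^{\prime }H(x)a+o(\varepsilon ).
\end{equation*}
Hence $a^{\prime }H(x)h\leq \Lambda (X)\,a^{\prime }H(x)a$, and we take the
supremum over $h$.

Next assume $\Theta (X)<+\infty $, and let us prove (\ref{eq_uniform}). Put
$u:=y-x$. By Rolle's theorem, $\langle J\zeta _{0},u\rangle =0$ for some $\zeta
_{0}\in [x,y]$. If $\Vert \zeta -x\Vert <2r$, the normalizations of $\zeta $
and $\zeta _{0}$ are within $4r$ of $x$, and so $|\langle J\zeta ,u\rangle
|\leq \tau \Vert u\Vert $. The vector
\begin{equation*}
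a:=u-\langle J\zeta ,u\rangle \,\zeta /\Vert \zeta \Vert
\end{equation*}
belongs to $T_{\zeta }$ and has norm at least $(1-\tau )\Vert u\Vert $. Using
$H(\zeta )\zeta =0$ and the homogeneity of $H$, we deduce
\begin{equation*}
(1-\tau )\Vert u\Vert \,\Vert H(\zeta )u\Vert _{\ast }\leq \Theta
(X)\,u^{\prime }H(\zeta )u
\end{equation*}
for almost all such $\zeta $. Since $J\in W_{\mathrm{loc}}^{1,1}$, for almost
every $\widetilde{x}$ near $x$ we have
\begin{equation*}
J(\widetilde{x}+u)-J\widetilde{x}=\int_{0}^{1}H(\widetilde{x}+su)u\,ds,
\end{equation*}
and the previous inequality holds at almost every point of $[\widetilde{x},
\widetilde{x}+u]$. Integrating it and letting $\widetilde{x}\rightarrow x$
gives (\ref{eq_uniform}).

As $J$ is uniformly continuous on $\Sp$, every $\tau $ admits a suitable $r$.
Thus $\Delta (X)\leq \Theta (X)$, and Proposition \ref{Prop_upper} closes the
cycle.
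\end{dem}

\begin{cor}
\label{Cor_dual}If $3\leq \dim X<\infty $, then $\Lambda (X^{\ast })=\Lambda
(X)$.
\end{cor}

\begin{dem}
By symmetry, it suffices to prove $\Lambda (X^{\ast })\leq \Lambda (X)$ when
$\Lambda (X)$ is finite. Then $X$ is smooth and strictly convex by Proposition
\ref{Prop_regular}, and so is $X^{\ast }$. The mapping $J$ is a homeomorphism
between the two compact unit spheres, and its inverse is the corresponding
mapping of $X^{\ast }$. Hence $\Delta (X^{\ast })=\Delta (X)$. Now apply
Proposition \ref{Prop_upper} to $X^{\ast }$ and Proposition \ref{Prop_formula}
to $X$.
\end{dem}

\section{Lipschitz property of the metric projection}

So far, the Lipschitz constant has been required to be independent of the set.
The next result allows us to drop this requirement. Its proof places infinitely
many badly behaved segments as edges of one convex set.

\begin{prop}
\label{Prop_single}Let $X$ be strictly convex and admit an equivalent Hilbert
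norm. If $\Lambda (X)=+\infty $, then $\Pj_{C}$ is not Lipschitz for some
nonempty closed convex set $C$. If $\dim X<\infty $, one can choose $C$ compact
and such that $\Pj_{C}$ is not locally Lipschitz.
\end{prop}

\begin{dem}
Denote the Hilbert norm and its inner product by $|\cdot |$ and $(\cdot \mid
\cdot )$, and use the latter to identify functionals with vectors. All metric
projections are single-valued, since $X$ is reflexive and strictly convex. We
may assume that they are continuous, since otherwise there is nothing to prove
(this alternative does not occur in finite dimensions).

\emph{Step 1.} We construct pairwise distinct vectors $\nu _{k}$, $k\geq 2$,
with $|\nu _{k}|=1$ and the following property. For each $\varepsilon >0$ there
exist $a,u,v,g$ with $|a|,|u|,|v|,|g-\nu _{k}|\leq \varepsilon $ and
\begin{equation}
\begin{array}{c}
\nu _{k}\text{ norms }u,\quad g\text{ norms }v,\quad (\nu _{k}\mid a)=(g\mid
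a)=0, \\[2pt]
\Vert a\Vert >k\Vert a+v-u\Vert .
\end{array}
\label{eq_bad}
\end{equation}

Suppose that $\nu _{j}$, $j<k$, have been chosen. By Lemma \ref{Lem_lines},
there are a one-dimensional subspace $\ell $ and points $z,w$ with $\Vert
\Pj_{\ell }(z)-\Pj_{\ell }(w)\Vert >k\Vert z-w\Vert $. Take two functionals in
$\ell ^{\perp }$ norming $z-\Pj_{\ell }(z)$ and $w-\Pj_{\ell }(w)$,
respectively. Let $Z\supset \ell $ be a closed subspace of codimension two on
which both vanish. By (\ref{eq_opt}), $\Pj_{Z}$ and $\Pj_{\ell }$ agree at $z$
and $w$. The classes of $z$ and $w$ in $X/Z$ are linearly independent.
Otherwise $z,w\in Z+\R x$ for some $x$, and $\Pj_{Z}$ is linear with norm at
most $2\leq k$ on that subspace.

Put $z_{s}:=z+s(w-z)$ for $s\in [0,1]$. The classes of these points lie on
pairwise distinct rays of the plane $X/Z$. This plane is strictly convex,
because its unit vectors lift to unit vectors of $X$. Its norm is
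differentiable outside countably many rays. For each $s$, choose $f_{s}\in
Z^{\perp }$ with $|f_{s}|=1$ norming the class of $z_{s}$, and hence norming
$z_{s}-\Pj_{Z}(z_{s})$. By strict convexity, $s\mapsto f_{s}$ is injective.
Therefore, for all but countably many $s$, this mapping is continuous at $s$
and $f_{s}\neq \nu _{j}$ for $j<k$. By (\ref{eq_mvt}), for one such $s$ there
are $t$ arbitrarily close to $s$ with
\begin{equation*}
\Vert \Pj_{Z}(z_{t})-\Pj_{Z}(z_{s})\Vert >k\Vert z_{t}-z_{s}\Vert .
\end{equation*}
Put $\nu _{k}:=f_{s}$. Then (\ref{eq_bad}) holds with $g:=f_{t}$ and
\begin{equation*}
a:=\Pj_{Z}(z_{t})-\Pj_{Z}(z_{s}),\quad u:=z_{s}-\Pj_{Z}(z_{s}),\quad
v:=z_{t}-\Pj_{Z}(z_{t}).
\end{equation*}
These three vectors can be made small by a common positive factor.

\emph{Step 2.} Every infinite metric space has an infinite discrete subspace.
So there is an infinite set $I$ of indices such that
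\begin{equation*}
\gamma _{k}:=\inf \{1-(\nu _{k}\mid \nu _{j}):j\in I,\ j\neq k\}>0\quad
\text{for all }k\in I.
\end{equation*}
For $k\in I$, take $a_{k},u_{k},v_{k},g_{k}$ as in Step 1 with $\varepsilon
_{k}:=\min \{\gamma _{k}/8,1/k\}$. Let $C$ be the closed convex hull of the
points $\nu _{k}$ and $\nu _{k}+a_{k}$, $k\in I$, which is a bounded set. If
$e\in \{\nu _{k},g_{k}\}$ and $x\in \{\nu _{j},\nu _{j}+a_{j}\}$ with $j\neq
k$, then
\begin{equation*}
(e\mid x-\nu _{k})\leq (\nu _{k}\mid \nu _{j})-1+2\varepsilon
_{k}+2\varepsilon _{j}<0,
\end{equation*}
because $1-(\nu _{k}\mid \nu _{j})\geq \max \{\gamma _{k},\gamma _{j}\}$. Hence
both $\nu _{k}$ and $g_{k}$ attain their maximum over $C$ at the two points
$\nu _{k}$ and $\nu _{k}+a_{k}$. By (\ref{eq_opt}),
\begin{equation*}
\Pj_{C}(\nu _{k}+u_{k})=\nu _{k},\qquad \Pj_{C}(\nu _{k}+a_{k}+v_{k})=\nu
_{k}+a_{k}.
\end{equation*}
By (\ref{eq_bad}), the corresponding difference quotient exceeds $k$. If $\dim
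X<\infty $, then $C$ is compact, and $\Pj_{C}$ is not Lipschitz on any
neighborhood of a cluster point of $\{\nu _{k}\}_{k\in I}$.
\end{dem}

We can now state the main result.

\begin{theo}
\label{Th_main}Let $X$ be a real Banach space with $\dim X\geq 3$. The
following assertions are equivalent:

$(i)$ For every nonempty closed convex set $C\subset X$, the projection
$\Pj_{C}$ is single-valued and Lipschitz on $X$, with a constant which may
depend on $C$;

$(ii)$ $\Lambda (X)<+\infty $;

$(iii)$ $X$ is strictly convex and $E(X)<+\infty $;

$(iv)$ $X$ is smooth and strictly convex, and $\Delta (X)<+\infty $;

$(v)$ $\Lambda (X^{\ast })<+\infty $.

If $X=(\R^{n},\Vert \cdot \Vert )$, they are also equivalent to:

$(vi)$ The norm is regular and, for some constant $K$, $k_{\max }\leq K\,k_{\min
}$ almost everywhere on $\Sp$.

When these assertions hold, $X$ is uniformly convex and uniformly smooth, with
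moduli of power type, and
\begin{equation}
\Lambda (X)=\Delta (X)=\Lambda (X^{\ast }).  \label{eq_main}
\end{equation}
In finite dimensions this value also equals $\Theta (X)$.
\end{theo}

\begin{dem}
$(ii)\Leftrightarrow (iii)$ follows from Theorem \ref{Th_modulus}.

$(iv)\Rightarrow (ii)$. The duality mapping of a subspace $Y$ is obtained by
restricting the functionals $Jx$ to $Y$, so $\Delta (Y)\leq \Delta (X)$. By
(\ref{eq_three}) and Proposition \ref{Prop_upper},
\begin{equation}
\Lambda (X)\leq \Delta (X).  \label{eq_le}
\end{equation}

$(ii)\Rightarrow (iv)$. Put $L:=\Lambda (X)$. Every three-dimensional subspace
$Y$ has $\Lambda (Y)\leq L$. By Proposition \ref{Prop_regular}, it is smooth
and satisfies (\ref{eq_Holder}) with $M$ and $\alpha $ independent of $Y$.
Hence $X$ is smooth. Any number $\langle Jx-Jy,h\rangle $ can be evaluated in a
three-dimensional subspace containing $x$, $y$ and $h$, and so
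(\ref{eq_Holder}) holds in $X$. Given $\tau \in (0,1)$, choose $r\in (0,1/4)$
with $M(8r)^{\alpha }\leq \tau $. Applying Proposition \ref{Prop_formula} in
the same subspaces, we get
\begin{equation*}
(1-\tau )\Vert x-y\Vert \,\langle Jx-Jy,h\rangle \leq L\,\langle
Jx-Jy,x-y\rangle
\end{equation*}
for all $x,y,h\in \Sp$ with $\Vert x-y\Vert \leq r$. Thus $\Delta (X)\leq
\Lambda (X)$, and equality holds by (\ref{eq_le}).

Still under $(ii)$, integration of (\ref{eq_Holder}) gives $\rho _{X}(t)\leq
M_{1}t^{1+\alpha }$, with $M_{1}$ depending only on $L$. By Corollary
\ref{Cor_dual}, the same bound holds for $\rho _{Y^{\ast }}$, for every
three-dimensional subspace $Y$. The duality formula
\begin{equation*}
\rho _{Y^{\ast }}(t)=\sup \{t\varepsilon /2-\delta _{Y}(\varepsilon ):0\leq
\varepsilon \leq 2\}
\end{equation*}
(see \cite[Appendix A]{BL00}) then yields $\delta _{Y}(\varepsilon )\geq
c\,\varepsilon ^{1+1/\alpha }$, with $c>0$ independent of $Y$. So $X$ is
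uniformly smooth and uniformly convex, with moduli of power type.

$(ii)\Rightarrow (i)$. By uniform convexity nearest points exist, and
(\ref{eq_Lambda}) gives the rest.

$(ii)\Leftrightarrow (v)$. Under $(ii)$, $X^{\ast }$ is also uniformly convex
and uniformly smooth. Then $J$ is a bijection between the unit spheres,
uniformly continuous in both directions, and its inverse is the duality mapping
of $X^{\ast }$. Applying (\ref{eq_le}) to $X^{\ast }$,
\begin{equation*}
\Lambda (X^{\ast })\leq \Delta (X^{\ast })=\Delta (X)=\Lambda (X).
\end{equation*}
Under $(v)$, $X^{\ast }$ is uniformly convex, so $X$ is reflexive, and the same
argument gives $\Lambda (X)\leq \Lambda (X^{\ast })$. This also completes the
proof of (\ref{eq_main}).

$(i)\Rightarrow (ii)$. Uniqueness of nearest points gives strict convexity.
Their existence in closed hyperplanes gives reflexivity, by James' theorem. A
reflexive subspace which is the range of a Lipschitz retraction is complemented
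\cite{Li64}, and a Banach space all of whose closed subspaces are complemented
is isomorphic to a Hilbert space \cite{LT71}. (Neither result is needed in
finite dimensions.) Now Proposition \ref{Prop_single} applies.

$(ii)\Leftrightarrow (vi)$. By Propositions \ref{Prop_regular} and
\ref{Prop_formula}, $(ii)$ holds if and only if the norm is regular and $\Theta
(X)<+\infty $, and then $\Lambda (X)=\Theta (X)$. If $\Theta (X)<+\infty $, the
curvature bound follows from Lemma \ref{Lem_pinch}, applied to $H(x)$ on
$T_{x}$, and from the equivalence of $\Vert \cdot \Vert $ and $|\cdot |$.
Conversely, assume $(vi)$. For $x\in \Sp$ and $h\in X$, the vector
$h_{T}:=h-\langle Jx,h\rangle x$ lies in $T_{x}$ and $\Vert h_{T}\Vert \leq
2\Vert h\Vert $. For almost every $x\in \Sp$ and all $a\in T_{x}$ and $h\in X$,
\begin{equation*}
|a|\,h^{\prime }H(x)a=|a|\,h_{T}^{\prime }H(x)a\leq K\,|h_{T}|\,a^{\prime
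}H(x)a.
\end{equation*}
Hence $\Theta (X)<+\infty $.
\end{dem}

The isomorphism with a Hilbert space, which is known qualitatively from
\cite{Li64, LT71}, can now be quantified independently of the dimension.

\begin{cor}
\label{Cor_BM}If $\dim X\geq 3$ and $\Lambda (X)<+\infty $, the Banach--Mazur
distance from $X$ to a Hilbert space is at most $9\Lambda (X)$.
\end{cor}

\begin{dem}
By \cite{Jo66}, a common bound on this distance for all finite-dimensional
subspaces is also a bound for the whole space. So let $X=(\R^{n},\Vert \cdot
\Vert )$ and $L:=\Lambda (X)$. Since $J$ is not constant, $H\neq 0$ on a set of
positive measure. Take $x\in \Sp$ such that $H(x)\neq 0$ and the inner supremum
in (\ref{eq_Theta}) is at most $L$. By Lemma \ref{Lem_pinch}, a suitable
multiple $G$ of $H(x)$ satisfies
\begin{equation*}
\Vert a\Vert ^{2}\leq a^{\prime }Ga\leq 9L^{2}\Vert a\Vert ^{2}\quad
\text{for }a\in T_{x}.
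\end{equation*}
Write $h=a+tx$ with $a\in T_{x}$, so that $|t|\leq \Vert h\Vert $ and $\Vert
a\Vert \leq 2\Vert h\Vert $. Then $\frac{1}{2}\Vert h\Vert ^{2}\leq a^{\prime
}Ga+t^{2}\leq 37L^{2}\Vert h\Vert ^{2}$, and $\sqrt{74}<9$.
\end{dem}

The first example shows that quadratic moduli of convexity and smoothness are
not necessary for the Lipschitz property.

\begin{exa}
\label{Exa_umbilic}\upshape Let $n\geq 3$ and $1<p<\infty $, and take the unit
ball
\begin{equation*}
\B=\{(\xi ,s)\in \R^{n-1}\times \R:|\xi |^{p}+s^{2}\leq 1\}.
\end{equation*}
Away from the two poles the sphere is $C^{\infty }$, with positive curvatures.
Near a pole it is the graph of $\pm \psi $, with $\psi (\xi )=-(1-|\xi
|^{p})^{1/2}$. As $\xi \rightarrow 0$, the eigenvalues of $\nabla ^{2}\psi $
are asymptotic to $\frac{p(p-1)}{2}|\xi |^{p-2}$ and $\frac{p}{2}|\xi |^{p-2}$.
They are integrable and have a bounded ratio, so $(vi)$ holds and $\Lambda
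(X)<+\infty $. However, the curvatures tend to $0$ at the poles if $p>2$, and
to $+\infty $ if $p<2$. In these cases $\delta _{X}^{-1}(\rho _{X}(t))$ is not
$O(t)$.
\end{exa}

\begin{exa}
\label{Exa_lp}\upshape In $\ell _{p}^{3}$, with $1<p<\infty $ and $p\neq 2$,
cut the unit ball by the plane $x_{1}+x_{2}=2^{1-1/p}(1-h)$, for small $h>0$.
The section is symmetric about two axes, with directions $(1,-1,0)$ and
$(0,0,1)$, and its semiaxes have orders $h^{1/2}$ and $h^{1/p}$. Theorem
\ref{Th_modulus} gives $\omega (t)\geq c\,t^{\min \{p/2,2/p\}}$ for small $t$.
By Proposition \ref{Prop_single}, the projection on some compact convex subset
of $\ell _{p}^{3}$ is not locally Lipschitz.
\end{exa}

The last example shows that the linear order in Corollary \ref{Cor_BM} cannot
be improved.

\begin{exa}
\upshape On $\R^{n}$, let $\Vert x\Vert ^{2}:=\Vert x\Vert
_{4}^{2}+n^{-1/2}|x|^{2}$. Since $\Vert x\Vert _{4}\leq \Vert x\Vert \leq
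\sqrt{2}\Vert x\Vert _{4}$, the Banach--Mazur distance to the Euclidean space
is at least $n^{1/4}/\sqrt{2}$. The Hessian $Q$ of $\frac{1}{2}\Vert \cdot
\Vert ^{2}$ at $x\in \Sp$ satisfies
\begin{equation*}
\tfrac{1}{2}n^{-1/2}\Vert a\Vert ^{2}\leq a^{\prime }Qa\leq 3\Vert a\Vert
^{2}\quad \text{for all }a,
\end{equation*}
and $Qa=H(x)a$ for $a\in T_{x}$. The Cauchy--Schwarz inequality gives $\Vert
Qa\Vert _{\ast }^{2}\leq 3a^{\prime }Qa$. Hence $\Lambda (X)=\Theta (X)\leq
\sqrt{6}\,n^{1/4}$.
\end{exa}

\section{Projection on moving polyhedra}

Let $\R^{n}$ carry a strictly convex norm, and put $\Pj(z,b):=\Pj_{\F(b)}(z)$
whenever $\F(b)\neq \emptyset $. Denote the rows of $A$ by $a_{i}^{\prime }$,
and let $A_{D}$ be the submatrix with rows indexed by $D$. Define
\begin{equation*}
\chi (A):=\max_{D}\ \max_{\Vert \beta \Vert _{\infty }\leq 1}\ \min \{\Vert
u\Vert :A_{D}u=\beta \},
\end{equation*}
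where $D$ runs over the sets of linearly independent rows (the empty set
contributes $0$). For the Euclidean norm, the term associated with $D$ is the
norm of $A_{D}^{\prime }(A_{D}A_{D}^{\prime })^{-1}$, which is the block acting
on $b$ in the formula of \cite[Section 7]{CFP25}. The next lemma is an instance
of Hoffman's error bound \cite{Ho52}; we include the proof to identify the
constant.

\begin{lem}
\label{Lem_Hoffman}If $x\in \F(b)$ and $y\in \F(\widetilde{b})$, there exists
$g$ such that $x+g\in \F(\widetilde{b})$, $y-g\in \F(b)$ and $\Vert g\Vert \leq
\chi (A)\Vert b-\widetilde{b}\Vert _{\infty }$.
\end{lem}

\begin{dem}
The system $Ag\leq \widetilde{b}-Ax$, $-Ag\leq b-Ay$ has the solution $y-x$,
and all its right-hand sides are at least $-\eta $, where $\eta :=\Vert
b-\widetilde{b}\Vert _{\infty }$. Let $g$ be a solution of least norm, and
assume $g\neq 0$. By the KKT conditions and Carath\'{e}odory's theorem, $g$ is
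normed by some $f$ with $\Vert f\Vert _{\ast }=1$ and
\begin{equation*}
-f=\sum_{i\in D}\lambda _{i}\varepsilon _{i}a_{i},\quad \lambda _{i}\geq 0,\
\varepsilon _{i}=\pm 1,
\end{equation*}
where the $\varepsilon _{i}a_{i}$ are linearly independent normals of
constraints active at $g$. Hence $\Vert g\Vert =f^{\prime }g\leq \eta
\sum_{i\in D}\lambda _{i}$. Take $u$ with $a_{i}^{\prime }u=-\varepsilon _{i}$
for $i\in D$ and $\Vert u\Vert \leq \chi (A)$. Then $\sum_{i\in D}\lambda
_{i}=f^{\prime }u\leq \chi (A)$.
\end{dem}

\begin{theo}
\label{Th_poly}Let $X=(\R^{n},\Vert \cdot \Vert )$ be strictly convex.

$(i)$ If $\Lambda (X)<+\infty $, then for every $A$, all $z,\widetilde{z}$, and
all $b,\widetilde{b}\in \mathrm{dom}\F$,
\begin{equation*}
\Vert \Pj(z,b)-\Pj(\widetilde{z},\widetilde{b})\Vert \leq \Lambda (X)\Vert
z-\widetilde{z}\Vert +(\Lambda (X)+1)\,\chi (A)\,\Vert b-\widetilde{b}\Vert
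_{\infty }.
\end{equation*}
Whether or not $\Lambda (X)$ is finite, no smaller coefficient of $\Vert
z-\widetilde{z}\Vert $ is valid for all $A$.

$(ii)$ The mapping $\Pj$ is Lipschitz on $\R^{n}\times \mathrm{dom}\F$ for
every $A$, with a constant depending on $A$, if and only if $\Pj_{\ell }$ is
Lipschitz for every line $\ell $, with a constant depending on $\ell $.
\end{theo}

\begin{dem}
$(i)$ Put $x:=\Pj(z,b)$ and $y:=\Pj(\widetilde{z},\widetilde{b})$, take $g$
from Lemma \ref{Lem_Hoffman}, and let $C:=[x,y-g]$. Since $C\subset \F(b)$ and
$C+g\subset \F(\widetilde{b})$, we have $x=\Pj_{C}(z)$ and
$y-g=\Pj_{C}(\widetilde{z}-g)$. So $\Vert y-g-x\Vert \leq \Lambda (X)\Vert
\widetilde{z}-g-z\Vert $, which gives the estimate. The last assertion follows
from Lemma \ref{Lem_lines}, because lines are polyhedra.

$(ii)$ Only sufficiency needs a proof. Suppose that $\Pj$ is not Lipschitz for
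some $A$. Then there are $x^{r}=\Pj(z^{r},b^{r})$ and
$y^{r}=\Pj(\widetilde{z}^{r},\widetilde{b}^{r})$ such that $t_{r}:=\Vert
y^{r}-x^{r}\Vert >0$, while $z^{r}-\widetilde{z}^{r}$ and
$b^{r}-\widetilde{b}^{r}$ are $o(t_{r})$. We may assume that
$(y^{r}-x^{r})/t_{r}$ converges to a unit vector $v$. If $a_{i}^{\prime }v>0$,
then for large $r$
\begin{equation*}
a_{i}^{\prime }\left( x^{r}+\tfrac{1}{2}t_{r}v\right) =a_{i}^{\prime
}y^{r}-\tfrac{1}{2}t_{r}a_{i}^{\prime }v+o(t_{r})\leq b_{i}^{r}.
\end{equation*}
If $a_{i}^{\prime }v\leq 0$, this constraint holds trivially. Thus
$x^{r}+\frac{1}{2}t_{r}v\in \F(b^{r})$ and, symmetrically,
$y^{r}-\frac{1}{2}t_{r}v\in \F(\widetilde{b}^{r})$. Put $\ell :=\R v$. As in
Lemma \ref{Lem_lines}, we obtain
\begin{equation*}
\Pj_{\ell }(z^{r}-x^{r})=\alpha _{r}v,\qquad \Pj_{\ell
}(\widetilde{z}^{r}-y^{r})=\beta _{r}v,\qquad \alpha _{r}\leq 0\leq \beta _{r}.
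\end{equation*}
The points $z^{r}-x^{r}$ and $\widetilde{z}^{r}-y^{r}+t_{r}v$ are at distance
$o(t_{r})$, and their projections on $\ell $ are at distance $\beta
_{r}+t_{r}-\alpha _{r}\geq t_{r}$. So $\Pj_{\ell }$ is not Lipschitz.
\end{dem}

\section{Conclusions}

In a strictly convex Banach space of dimension at least three, the stability of
nearest points is governed by the shape of the plane sections of the unit ball.
These sections determine the uniform modulus of continuity up to absolute
factors (Theorem \ref{Th_modulus}). Their having a bounded ratio of diameter to
width is equivalent to the Lipschitz property of all projections on closed
convex sets (Theorem \ref{Th_main}). The best constant is then given by
(\ref{eq_Delta}) and, in finite dimensions, by the expression (\ref{eq_Theta}),
which involves only the norm, its dual, and its first two derivatives.

The restriction on the dimension is essential. In a strictly convex plane each
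projection on a one-dimensional subspace is linear, so $\Lambda (X)\leq 2$ by
the argument of Lemma \ref{Lem_lines}. If such a plane is not smooth, its dual
is not strictly convex, and $\Lambda (X^{\ast })=+\infty $.

For the moving polyhedra which motivated this work, Theorem \ref{Th_poly}
separates two properties that hold together in the Euclidean case. Yen's
Lipschitz property extends to a strictly convex norm precisely when it holds
for each line. Its constant with respect to the projected point can be taken
independent of the polyhedron precisely when, for $n\geq 3$, the norm satisfies
condition $(vi)$ of Theorem \ref{Th_main}. By \cite{FL98} and Example
\ref{Exa_lp}, the spaces $\ell _{p}^{n}$ with $n\geq 3$, $1<p<\infty $ and
$p\neq 2$ have the first property and lack the second. Our exact formulas
concern the worst case over all sets; we do not compute the modulus of an
individual polyhedron for a general norm.

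\end{document}
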